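# A Short Proof of the Convergence Rate for Nonparametric Regression with Measurement Error and Validation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regularized series–kernel estimator of a regression function $g(x,z)$ when the first covariate is observed through a surrogate and validation data are available. Under the smoothness, moment and source conditions of Liu and Yin, we give a short, self-contained proof of their convergence theorem. One inner product reduces the theorem to a single bias–variance calculation. The argument also yields a finite-sample bound in mean square and a faster rate. The result holds at every interior value of $z$, and at an endpoint if the smoothness in $z$ holds across that endpoint. An example shows that the original theorem needs this proviso too.

## 1. Introduction

Let a response $Y$ depend on real covariates $(X,Z)$ through

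$$Y=g(X,Z)+\varepsilon,\qquad E(\varepsilon\mid W,Z)=0, \tag{1}$$

where $W$ is a surrogate for $X$, and no model links the two. The data are an i.i.d. primary sample $\{(Y_i,W_i,Z_i)\}_{i=1}^{N}$ and an i.i.d. validation sample $\{(X_j,W_j,Z_j)\}_{j=N+1}^{N+n}$.

Liu and Yin [1] estimate $g(\cdot,z)$ by Tikhonov regularization of an estimated integral equation. Earlier nonparametric work with validation data treated errors in the response [2] or in a single covariate [3]. The main result of [1], its Theorem 3.1, is a convergence rate. Its proof splits the error into four terms. It uses norm bounds for random resolvents, two estimates of the regularization bias, a bivariate approximation theorem, and separate analyses of the estimated operator and the estimated right-hand side.

The closest general results concern Tikhonov regularization with an inexact operator (see [4]–[7]). The shortest route we know from them uses the resolvent perturbation bound in [7, Lemma 1]. It still requires a norm bound for the error of the random operator, in addition to a bound for the right-hand side.

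The proof below compares no resolvents and bounds the norm of no random operator. We test the normal equation against the estimation error. The estimated operator and its adjoint then act only on two deterministic functions, and all three random errors are errors of the same smoother.

The ingredients are familiar. Centering at the population regularized solution, so that the noise acts on a fixed function, is used by Smale and Zhou [8] for kernel ridge regression. Pairing that solution with its rescaled residual comes from the augmented normal equations of numerical linear algebra (see [9]). Proposition 3.1 and the two lemmas are classical (see [4], [10], [11]), and we prove them in full. Our contribution is the reduction to one smoother and the sharper bound that it gives.

Section 2 recalls the estimator, Section 3 states the theorem, and Section 4 discusses the endpoints. The proofs are in the Appendix.

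## 2. Description of the Estimator

Let $f$ be the density of $(X,W,Z)$, supported in $[0,1]^3$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2([0,1])$, and $\|\cdot\|$ for its norm and for the operator norm. By (1),

$$m(w,t):=\int g(x,t)f(x,w,t)\,dx=E(Y\mid W=w,Z=t)\,f_{WZ}(w,t).$$

Fix $z\in[0,1]$, and abbreviate $g=g(\cdot,z)$ and $m=m(\cdot,z)$. Then $m=Tg$, where

$$(T\psi)(w)=\int\psi(x)f(x,w,z)\,dx,\qquad (T^*\psi)(x)=\int\psi(w)f(x,w,z)\,dw.$$

Let $\phi_1=1,\phi_2,\dots$ be the normalized Legendre polynomials on $[0,1]$. Let $P=P_K$ be the orthogonal projection onto the span of the first $K$ of them, and let $\kappa$ be a kernel. The coefficients used in [1] are

$$\hat d_{kl}=\frac1{nh_n}\sum_{j=N+1}^{N+n}\phi_k(X_j)\phi_l(W_j)\,\kappa\Big(\frac{z-Z_j}{h_n}\Big),\qquad 
\hat m_k=\frac1{Nh_N}\sum_{i=1}^{N}Y_i\phi_k(W_i)\,\kappa\Big(\frac{z-Z_i}{h_N}\Big).$$

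Put $\hat T\psi=\sum_{k,l\le K}\hat d_{kl}\langle\psi,\phi_k\rangle\phi_l$ and $\hat m=\sum_{k\le K}\hat m_k\phi_k$. For $\alpha>0$, the estimator $\hat g^\alpha$ is the solution of

$$(\alpha I+\hat T^*\hat T)\,\hat g^\alpha=\hat T^*\hat m. \tag{2}$$

**Remark 2.1.** Given $M$ independent copies of a triple $(U,V,Z)$ and a bandwidth $h$, define the smoother

$$S(U,V)=\sum_{k\le K}\bigg[\frac1{Mh}\sum_{i=1}^{M}V_i\,\phi_k(U_i)\,\kappa\Big(\frac{z-Z_i}{h}\Big)\bigg]\phi_k .$$

Directly from the definitions,

$$\hat m=S(W,Y),\qquad \hat T\psi=S\big(W,(P\psi)(X)\big),\qquad \hat T^*\psi=S\big(X,(P\psi)(W)\big). \tag{3}$$

The first formula uses the primary sample and $h_N$. The other two use the validation sample and $h_n$.

## 3. Theoretical Properties

Let $r,s\ge1$ be integers, let $\gamma=\min\{r,s\}$, and let $J=[z-\delta,z+\delta]$ for some $\delta>0$. Both $f$ and $m$ are zero when their last argument is outside $[0,1]$. We use the assumptions of [1], localized to $J$.

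**(A1)** $(X,W,Z)$ takes values in $[0,1]^3$, and $f(\cdot,\cdot,z)$ is square integrable.

**(A2)** (i) The partial derivatives of $f(x,w,t)$ up to order $r$ in $(x,w)$, and those up to order $r$ in $t$, are continuous on $[0,1]^2\times J$. (ii) The partial derivatives of $m(w,t)$ up to order $s$ in $t$ are continuous on $[0,1]\times J$.

**(A3)** $E(Y^2\mid W,Z)$ is bounded.

**(A4)** $\kappa$ is square integrable and supported in $[-1,1]$, with $\int\kappa=1$ and $\int t^j\kappa(t)\,dt=0$ for $1\le j<r$.

Assumption (A4) is weaker than its counterpart in [1]. Assumption (A2) states the smoothness condition in the sense in which the proof in [1] uses it: there $f$ is bounded and is expanded on both sides of $z$, uniformly in $(x,w)$. Smoothness on the unit cube gives (A2) at every $z\in(0,1)$. The endpoints are discussed in Section 4.

By (A1), $T$ is compact. Let $\lambda_k^2$ be the positive eigenvalues of $T^*T$, with orthonormal eigenfunctions $e_k$. For $\beta>0$, the source condition is that $g$ belongs to

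$$\Psi_\beta=\Big\{\sum_k c_ke_k:\ \sum_k c_k^2\lambda_k^{-2\beta}<\infty\Big\}.$$

Put $b=\min\{\beta,2\}$. The population regularized solution and its rescaled residual are

$$u=(\alpha I+T^*T)^{-1}T^*m,\qquad v=\frac{m-Tu}{\sqrt\alpha}. \tag{4}$$

Throughout, the tuning parameters $h_n,h_N,K,\alpha$ are deterministic. Constants $C$ depend neither on them nor on the sample sizes.

**Proposition 3.1.** *If (A1) holds and $g\in\Psi_\beta$, then $\|u\|^2+\|v\|^2\le\|g\|^2$ and $\|u-g\|^2\le C\alpha^b$.*

Define

$$\tau=\frac{2r\gamma}{(\gamma+1)(2r+1)},\qquad \tau_*=\frac{2r\gamma}{2r\gamma+r+\gamma}>\tau .$$

**Theorem 3.1.** *Let $z\in[0,1]$. Suppose that (A1)–(A4) hold and that $g(\cdot,z)\in\Psi_\beta$. Then, for all $n,N,K\ge1$, $\alpha>0$ and $0<h_n,h_N\le\delta$,*

$$E\|\hat g^\alpha-g\|^2\le C\Big(\frac{\Delta}{\alpha}+\alpha^b\Big),\qquad 
\Delta=K^{-2r}+h_N^{2\gamma}+\frac{K}{Nh_N}+h_n^{2r}+\frac{K}{nh_n}. \tag{5}$$

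*When $N\asymp n\to\infty$, this gives the following rates.*

*(a) Suppose that $r\le s$ or $s<r\le2s(s+1)$. If $h_n\asymp n^{-1/(2r+1)}$, $h_N\asymp N^{-1/(2\gamma+1)}$, $K\asymp n^{r/[(\gamma+1)(2r+1)]}$ and $\alpha\asymp N^{-\tau/(b+1)}$, then*

$$E\|\hat g^\alpha-g\|^2=O\big(N^{-\tau b/(b+1)}\big).$$

*(b) Let $r$ and $s$ be arbitrary. If $h_n\asymp h_N\asymp N^{-\tau_*/(2\gamma)}$, $K\asymp N^{\tau_*/(2r)}$ and $\alpha\asymp N^{-\tau_*/(b+1)}$, then*

$$E\|\hat g^\alpha-g\|^2=O\big(N^{-\tau_* b/(b+1)}\big).$$

**Remark 3.1.** Theorem 3.1 of [1] bounds $\|\hat g^\alpha-g\|^2$ in probability by

$$\frac1\alpha\Big[K^{-2\gamma}+K\Big(h_N^{2\gamma}+\frac1{Nh_N}\Big)+K^2\Big(h_n^{2r}+\frac1{nh_n}\Big)\Big]+\alpha^b$$

plus a further nonnegative contribution from estimating $T$. It then states the rate in (a) in probability, with the exact orders of the tuning parameters written as $O(\cdot)$. The bracket above dominates $\Delta$ term by term, so both assertions follow from our theorem and Markov's inequality.

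Some exponents in our copy of [1] are poorly legible, and we have read them with the help of its proof. The comparison holds whether its truncation term is $K^{-2\gamma}$ or $K^{-2r}$.

## 4. Discussion

The theorem in [1] is stated for each $z\in[0,1]$. At $z=0$ or $z=1$, (A2) asks for smoothness across the endpoint, which is restrictive because it forces $f(\cdot,\cdot,z)=0$. With only one-sided smoothness, however, the statement is false. The following example shows this. It is not used in the proof of Theorem 3.1.

Let $X,W,Z$ be independent and uniform on $[0,1]$, and let $Y=Z$. Then $f=1$ and $m(w,t)=t$ on the cube. Take $z=0$, so that $g=0\in\Psi_2$. Let $r=s=4$ and $\kappa(t)=\frac38(3-5t^2)$ on $[-1,1]$. Use the tuning in (a), with $n=N$, $h=h_n=h_N=N^{-1/9}$ and $K\asymp N^{4/45}$. The asserted rate would be $N^{-64/135}$.

Here $E\hat d_{11}=\frac12$ and $E\hat m_1=\frac3{32}h$, and all other coefficients have mean zero. Every coefficient has variance at most $C/(Nh)$. Since $K^2/(Nh)\to0$ and $K/(Nh^3)\to0$, we have $\hat T\to\frac12P_1$ and $\hat m/h\to\frac3{32}\phi_1$ in norm, in probability. By (2),

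$$\|\hat g^\alpha-g\|\ge\frac{\|\hat T^*\hat m\|}{\alpha+\|\hat T\|^2}=\Big(\frac3{16}+o_P(1)\Big)h .$$

The squared error is therefore at least of order $N^{-30/135}$, and it is not $O_P(N^{-64/135})$.

## Appendix

**Proof of Proposition 3.1.** Write $g=\sum c_ke_k$ and $\theta_k=\alpha/(\alpha+\lambda_k^2)\in(0,1)$. By (4), $g-u=\sum\theta_kc_ke_k$ and $v=T(g-u)/\sqrt\alpha$. Hence

$$\|u\|^2+\|v\|^2=\sum\big[(1-\theta_k)^2+\theta_k(1-\theta_k)\big]c_k^2\le\|g\|^2 .$$

Since $\theta_k^2\le\theta_k^b\le\alpha^b\lambda_k^{-2b}$, we also have $\|g-u\|^2\le\alpha^b\sum c_k^2\lambda_k^{-2b}$. This sum is finite because $b\le\beta$ and the $\lambda_k$ are bounded. ∎

**Lemma 5.1.** *Assume (A4). Let $U\in[0,1]$, let $(U,Z)$ have density $p$, and put $q_j(y,t)=E(V^j\mid U=y,Z=t)\,p(y,t)$ for $j=1,2$. Suppose that $q_2\le B$ and $|\partial_t^\ell q_1|\le B$ on $[0,1]\times J$, where $1\le\ell\le r$. Then, for $0<h\le\delta$,*

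$$E\|S(U,V)-Pq_1(\cdot,z)\|^2\le C\Big(h^{2\ell}+\frac K{Mh}\Big),$$

*where $C$ depends only on $B$ and $\kappa$.*

**Proof of Lemma 5.1.** The mean of $S(U,V)$ is $P\int\kappa(t)\,q_1(\cdot,z-ht)\,dt$. By Taylor's formula and (A4), it lies within $Bh^\ell\int|\kappa|$ of $Pq_1(\cdot,z)$. Each of the $K$ coefficients of $S(U,V)$ has variance at most

$$\frac1{Mh^2}\iint\phi_k(y)^2\,\kappa\Big(\frac{z-t}h\Big)^2q_2(y,t)\,dy\,dt\le\frac B{Mh}\int\kappa^2 .$$

Adding the squared bias and these variances gives the claim. ∎

**Lemma 5.2.** *Under (A2)(i), both $\|T-PT\|$ and $\|T-PTP\|$ are at most $CK^{-r}$.*

**Proof of Lemma 5.2.** We may assume $K\ge r$, by enlarging $C$. Let $\omega(x)=x(1-x)$ and $F\in C^r[0,1]$. Legendre's equation $-(\omega\phi_k')'=k(k-1)\phi_k$ and integration by parts give $\int\omega F'\phi_k'=k(k-1)\langle F,\phi_k\rangle$. In particular, the functions $\phi_k'/\sqrt{k(k-1)}$, $k\ge2$, are orthonormal for the weight $\omega$. By Bessel's inequality,

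$$K^2\|F-P_KF\|^2\le\sum_k k(k-1)\langle F,\phi_k\rangle^2\le\|F'\|^2 .$$

Subtracting from $F$ an antiderivative of $P_{K-1}F'$ (with $P_0=0$) leaves the left side unchanged. So $\|F-P_KF\|\le K^{-1}\|F'-P_{K-1}F'\|$, and iteration gives $\|F-PF\|\le CK^{-r}\|F^{(r)}\|$.

By (A2)(i), $T\psi$ and $T^*\psi$ are in $C^r[0,1]$, with $r$th derivatives of norm at most $C\|\psi\|$. Thus $\|(I-P)T\|$ and $\|T(I-P)\|=\|(I-P)T^*\|$ are at most $CK^{-r}$. Finally, $T-PTP=(I-P)T+PT(I-P)$. ∎

**Proof of Theorem 3.1.** Put

$$d=\hat g^\alpha-u,\qquad \eta=(\hat m-m)-(\hat T-T)u,\qquad \zeta=(\hat T-T)^*v .$$

By (4), $\alpha u=\sqrt\alpha\,T^*v$ and $\hat m-\hat Tu=\eta+\sqrt\alpha\,v$. So (2) becomes

$$(\alpha I+\hat T^*\hat T)\,d=\hat T^*(\hat m-\hat Tu)-\alpha u=\hat T^*\eta+\sqrt\alpha\,\zeta .$$

Take the inner product with $d$:

$$\|\hat Td\|^2+\alpha\|d\|^2=\langle\eta,\hat Td\rangle+\langle\zeta,\sqrt\alpha\,d\rangle\le\tfrac12\big(\|\eta\|^2+\|\zeta\|^2\big)+\tfrac12\big(\|\hat Td\|^2+\alpha\|d\|^2\big).$$

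Therefore

$$\alpha\|\hat g^\alpha-u\|^2\le\|\eta\|^2+\|\zeta\|^2. \tag{6}$$

The functions $u$ and $v$ are deterministic, so (3) lets us apply Lemma 5.1 to each random term on the right:

| $S(U,V)$ | $U$ | $V$ | $\ell$ | $Pq_1(\cdot,z)$ |
|---|---|---|---|---|
| $\hat m$ | $W$ | $Y$ | $\gamma$ | $PTg$ |
| $\hat Tu$ | $W$ | $(Pu)(X)$ | $r$ | $PTPu$ |
| $\hat T^*v$ | $X$ | $(Pv)(W)$ | $r$ | $PT^*Pv$ |

In the first row, $q_1(w,t)=m(w,t)$, and the hypotheses of the lemma follow from (A2) and (A3). In the second row, $q_j(w,t)=\int(Pu)(x)^jf(x,w,t)\,dx$. Hence

$$q_2\le\|u\|^2\sup f,\qquad |\partial_t^rq_1|\le\|u\|\sup|\partial_t^rf|,$$

with suprema over $[0,1]^2\times J$. The third row is symmetric. Since $\|u\|,\|v\|\le\|g\|$, a single constant $B$ serves for all $K$ and $\alpha$.

By Lemma 5.2, the entries of the last column are within $CK^{-r}$ of $m$, $Tu$ and $T^*v$, respectively. Hence $E\|\eta\|^2+E\|\zeta\|^2\le C\Delta$. Now (6) and Proposition 3.1 give

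$$E\|\hat g^\alpha-g\|^2\le2E\|\hat g^\alpha-u\|^2+2\|u-g\|^2\le C\Big(\frac\Delta\alpha+\alpha^b\Big),$$

which is (5).

In case (a), $K\asymp N^{\tau/(2\gamma)}$, so $K^{-2r}=O(N^{-\tau})$. The other four terms of $\Delta$ are $O(KN^{-2\gamma/(2\gamma+1)})$. This is $O(N^{-\tau})$ when $r(2\gamma+1)^2\le2\gamma(\gamma+1)(2r+1)$, that is, when $r\le2\gamma(\gamma+1)$. The condition on $r$ and $s$ guarantees this inequality.

In case (b), every term of $\Delta$ is $O(N^{-\tau_*})$, because $\gamma\le r$ and $\tau_*\big(1+\frac1{2r}+\frac1{2\gamma}\big)=1$. In both cases, substituting $\alpha$ in (5) gives the stated rate. ∎

## References

[1] Liu, F. and Yin, Z. (2017) Estimation of Nonparametric Regression Models with Measurement Error Using Validation Data. *Applied Mathematics*, 8. (Our copy lacks the title page; these details are given from memory.)

[2] Wang, Q. (2006) Nonparametric Regression Function Estimation with Surrogate Data and Validation Sampling. *Journal of Multivariate Analysis*, 97, 1142–1161.

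[3] Du, L., Zou, C. and Wang, Z. (2011) Nonparametric Regression Function Estimation for Errors-in-Variables Models with Validation Data. *Statistica Sinica*, 21, 1093–1113.

[4] Carrasco, M., Florens, J.-P. and Renault, E. (2007) Linear Inverse Problems in Structural Econometrics: Estimation Based on Spectral Decomposition and Regularization. *Handbook of Econometrics*, 6B, 5633–5751.

[5] Darolles, S., Fan, Y., Florens, J.-P. and Renault, E. (2011) Nonparametric Instrumental Regression. *Econometrica*, 79, 1541–1565.

[6] Babii, A. and Florens, J.-P. Is Completeness Necessary? Penalized Estimation in Non Identified Linear Models. arXiv:1709.03473.

[7] Hämarik, U., Kangro, U., Kindermann, S. and Raik, K. (2018) Semi-Heuristic Parameter Choice Rules for Tikhonov Regularisation with Operator Perturbations. arXiv:1807.05042.

[8] Smale, S. and Zhou, D.-X. (2007) Learning Theory Estimates via Integral Operators and Their Approximations. *Constructive Approximation*, 26, 153–172.

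[9] Zhdanov, A.I. (2012) The Method of Augmented Regularized Normal Equations. *Computational Mathematics and Mathematical Physics*, 52, 194–197.

[10] Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer, New York.

[11] Canuto, C. and Quarteroni, A. (1982) Approximation Results for Orthogonal Polynomials in Sobolev Spaces. *Mathematics of Computation*, 38, 67–86.
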